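# The missing factor in the worst-case Chernoff bound for sums with unequal ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sum of independent random variables with a known expected value, where each variable is confined to an interval of its own length. Loper and Regier computed the best Chernoff–Cramér tail bound for such a sum. We multiply their bound by an explicit factor, obtained from one further convex problem, which can be arbitrarily small. We also determine the order of the true worst-case probability: it is the Loper–Regier bound times a concentration function of one tilted Bernoulli sum. This holds for all interval lengths, provided the threshold and the mean have comparable distances to each end of the range of the sum. As a consequence, we determine the worst-case tail under the assumptions of Hoeffding's general inequality up to an absolute constant, for all lengths and all deviations.

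## 1 Introduction

Let $X_1,\dots,X_n$ be independent with $X_i\in[0,b_i]$, and suppose that $S=\sum_iX_i$ has mean at most $\mu$. For $s>\mu$, Hoeffding (1963, Theorem 2) bounds $\mathbb P(S\ge s)$ by $\exp(-2(s-\mu)^2/\sum_ib_i^2)$. Loper and Regier (2025) replaced this by
$$\mathbb P(S\ge s)\le e^{\varphi^*},\tag{1}$$
where $\varphi^*$ is the exact worst-case Chernoff–Cramér exponent, which they compute by two-dimensional convex optimization. Their theorem settles what the Chernoff–Cramér method can achieve. It does not say how far (1) is from the largest possible value of $\mathbb P(S\ge s)$.

Chernoff bounds are known to miss a factor. Talagrand (1995) restored it for deviations up to a small multiple of $\operatorname{Var}(S)/\max_ib_i$, and Fan, Grama and Liu (2012) gave matching lower bounds in such a range. For equal lengths, Bentkus (2004, Theorem 1.2) bounded the tail by $e$ times an interpolated binomial tail. For unequal lengths, Pinelis (2006) gave a normal bound, which has the same exponent as Hoeffding's. Owhadi et al. (2013) solved the extremal problem for very small $n$, and Moucer, Taylor and Bach (2024) developed convex relaxations for prescribed individual means. Ling (2026) proved Samuels' conjecture, which gives the exact answer for prescribed individual means without upper bounds on the variables. None of these results gives the order of the worst-case tail uniformly in the lengths.

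This article makes three contributions. Theorem 3.1 is an explicit improvement of (1), valid for all parameters. Theorem 3.2 identifies the factor missing from (1), with matching upper and lower bounds at the same threshold. Its constants depend on neither $n$ nor the lengths. Corollary 3.4 does the same for Hoeffding's original problem, with an absolute constant and no conditions.

Two difficulties arise. A distribution with a slightly worse exponent might have a much better prefactor. Moreover, long intervals make the tail of a Bernoulli sum irregular, so that the threshold may fall in a gap of its support. The proof of Theorem 3.2 shows that each effect is worth only a constant.

## 2 Notation and preliminaries

Fix $b_1,\dots,b_n>0$, put $B=\sum_ib_i$, and let $0<\mu<s<B$. Call $(X_1,\dots,X_n)$ *admissible* if its entries are independent, $X_i\in[0,b_i]$ and $\mathbb ES\le\mu$. Our object of study is
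$$P^*(y)=\sup\{\mathbb P(S\ge y):\ (X_1,\dots,X_n)\text{ admissible}\}.$$

Let $\mathcal R=\{r\in[0,1]^n:\sum_ib_ir_i=\mu\}$. For a tilt $t>0$, write
$$m_i(r_i)=1+r_i(e^{tb_i}-1),\qquad \tilde r_i=r_ie^{tb_i}/m_i(r_i).$$
Loper and Regier (2025, Theorem 3.1) show that
$$\varphi^*=\min_{t\ge0}\{F(t)-ts\},\qquad F(t)=\max_{r\in\mathcal R}\sum_i\log m_i(r_i).\tag{2}$$
For $t>0$ the maximizer $p$ is unique. As in their Theorem 3.2, there is a multiplier $\lambda>0$ such that
$$p_i=\min\Big\{1,\max\Big\{0,\ \frac1{\lambda b_i}-\frac1{e^{tb_i}-1}\Big\}\Big\}.\tag{3}$$
Put $q_i=\tilde p_i$. The function $F$ is convex, with $F'(t)=\sum_ib_iq_i$, $F'(0+)=\mu$ and $F(t)\ge tB+n\log(\mu/B)$. Hence the minimum in (2) is attained at some $t>0$, and the optimal pairs $(t,\lambda)$ are exactly the solutions of
$$\sum_ib_ip_i=\mu,\qquad\sum_ib_iq_i=s.\tag{4}$$
We fix such a pair. Then $\varphi^*=-\sum_i\mathrm{kl}(q_i,p_i)$, where $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

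Lévy's concentration function is $Q(Y;h)=\sup_y\mathbb P(y\le Y\le y+h)$, and we write $Q(Y)=Q(Y;1)$. With independent $\xi_i\sim\mathrm{Bernoulli}(q_i)$, define
$$W=\sum_ib_i\xi_i,\qquad\kappa=Q(W;1/t).\tag{5}$$

## 3 Correcting the worst-case Chernoff–Cramér bound

We begin with the explicit bound. For $r\in[0,1]^n$, let
$$D(r)=\sum_i\log\frac{m_i(p_i)}{m_i(r_i)},\qquad T(r)=\frac14\sum_i(1-e^{-tb_i})^2\,\tilde r_i(1-\tilde r_i).$$
On $\mathcal R$, the quantity $D(r)\ge0$ is the loss in the exponent from using $r$ in place of $p$. The quantity $T(r)$ is a truncated variance. With $I_0$ the modified Bessel function, set
$$\Gamma=\min_{r\in\mathcal R}\{D(r)+T(r)\},\qquad G(z)=e^{-z}I_0(z)=\frac1\pi\int_0^\pi e^{-z(1-\cos\theta)}\,d\theta .$$

**Theorem 3.1.** *The function $D+T$ is separable and convex, $\Gamma>0$, and*
$$P^*(s)\le U:=\min\Big\{1,\ \frac e2\,G(\Gamma)\Big\}\,e^{\varphi^*}.$$

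We have $G(z)\le\sqrt{\pi/(8z)}$ and $G(z)\sim(2\pi z)^{-1/2}$ as $z\to\infty$. The bound is strictly smaller than (1) once $\Gamma\ge0.35$. Since $\mathcal R$ has a single linear constraint, $\Gamma$ is the value of a one-dimensional concave dual problem. Any dual value may be used in place of $\Gamma$ if it is nonnegative, because $G$ is decreasing.

Our main theorem gives the exact order of $P^*(s)$. It assumes that, for some $K>1$,
$$s\le K\mu\qquad\text{and}\qquad B-\mu\le K(B-s).\tag{6}$$
Condition (6) involves the lengths only through their total. In particular, it allows $t\max_ib_i$ to be arbitrarily large.

**Theorem 3.2.** *For each $K>1$ there is a constant $C_K$ such that, for all $n$, all lengths, and all $\mu,s$ satisfying (6),*
$$C_K^{-1}\,\kappa\,e^{\varphi^*}\ \le\ P^*(s)\ \le\ C_K\,\kappa\,e^{\varphi^*}.$$
*Moreover, $P^*(y)\le C_K\,\kappa\,e^{\varphi^*-t(y-s)}$ for every real $y$.*

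The factor $\kappa$ can be computed within a factor of 4 in $O(n^3\log(2nK))$ operations. First delete the summands of $tW$ with $tb_i>2\log(2nK)$. By (11) and (12) below, they are jointly equal to a fixed vector with probability at least $1/2$. Then round the remaining $tb_i$ down to multiples of $1/n$, and convolve. Deletion and rounding each change the concentration function by a factor of at most 2.

Theorem 3.2 also shows that the explicit bound is nearly optimal.

**Corollary 3.3.** *Under (6), with a possibly larger constant $C_K$,*
$$U\le C_K\min\{1+t\max_ib_i,\ \log(2+|\varphi^*|)\}\,P^*(s).$$

Since $|\varphi^*|\le\log(1/P^*(s))$, the loss is at most doubly logarithmic in $1/P^*(s)$.

Finally, suppose that only the lengths are known, as in Hoeffding's Theorem 2. Let $\overline P(x)$ be the supremum of $\mathbb P(S-\mathbb ES\ge x)$ over all independent $X_i\in[0,b_i]$. Write $\omega(u)=1/u-1/(e^u-1)$.

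**Corollary 3.4.** *Let $0<x<B$. Put $p_i=\omega(tb_i)$ and $q_i=\tilde p_i$, with $t>0$ chosen so that $\sum_ib_i(q_i-p_i)=x$. Define $\kappa$ by (5), and let $\bar\varphi=-\sum_i\mathrm{kl}(q_i,p_i)$. Then, for an absolute constant $C$,*
$$C^{-1}\kappa\,e^{\bar\varphi}\le\overline P(x)\le C\,\kappa\,e^{\bar\varphi}.$$

The probabilities $\omega(tb_i)$ are the extremizers in the sharp form of Hoeffding's lemma (see Isaev and McKay 2016), so $e^{\bar\varphi}$ is the best Chernoff–Cramér bound for this problem. The constants in the last three results are large, and we have not optimized them. For numerical work one should use Theorem 3.1.

## 4 Examples

**Repeated lengths.** Take $k$ copies of any fixed list of lengths, and multiply $\mu$ and $s$ by $k$. Then $(t,\lambda)$ is unchanged, and by convexity $\Gamma=k\Gamma_1$, where $\Gamma_1$ is the value for one copy. Thus $U/e^{\varphi^*}\sim e/\sqrt{8\pi k\Gamma_1}$, which tends to zero. For unit lengths, $\Gamma=\frac n4(1-e^{-t})^2q_1(1-q_1)$. At integer thresholds, $U$ is then asymptotic to $e$ times the binomial tail, in agreement with Bentkus (2004).

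**Lengths on many scales.** Let $b_i=1/i$, take $\lambda=t\in[2,\sqrt n]$, and define $\mu,s$ by (4). Then
$$s-\mu=\sum_itb_i^2p_i(1-p_i)=\log t+O(1).$$
The indices $i\ge t$ contribute at least a constant times $\log t$ to both $\mu$ and $B-s$, so (6) holds with an absolute $K$. The variance of $tW$ is $O(t)$, and the summands with $t/2\le i\le t$ are bounded by 2 and have total variance of order $t$. Lemma A.1 below therefore gives $\kappa\asymp t^{-1/2}$. Hence (1) overstates the worst case by a factor of order $e^{(s-\mu)/2}$. Here $\max_ib_i=1$ and $\operatorname{Var}S<1$, so large values of $s-\mu$ lie outside Talagrand's range.

**The usual prefactor can be wrong.** One might expect $\kappa$ to have the order $(1+t\sqrt{\operatorname{Var}W})^{-1}$. In Corollary 3.4, take unit lengths, $t>1$ and $nq_1(1-q_1)\ge1$. Then $\kappa\asymp(nq_1(1-q_1))^{-1/2}$, which is larger by a factor of order $t$.

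**The constant must depend on $K$.** Take $n=1$, $b_1=1$, $s=1/2$ and $\mu\to0$. Then $P^*(s)=2\mu$, whereas $\kappa e^{\varphi^*}\ge\sqrt{\mu(1-\mu)}$. We do not determine the order of $P^*(s)$ uniformly as $K\to\infty$. Theorem 3.1 remains valid in that regime.

## Proofs

Multiplying the lengths, $\mu$ and $s$ by $t$, and dividing $\lambda$ by $t$, we assume that $t=1$. For $r\in[0,1]^n$, let $S_r$ and $W_r$ denote $\sum_ib_i\xi_i$ when the independent Bernoulli variables $\xi_i$ have means $r_i$ and $\tilde r_i$, respectively. Since $\prod_im_i(r_i)=e^{\varphi^*+s-D(r)}$, exponential tilting gives, for every function $f$,
$$\mathbb Ef(S_r)=e^{\varphi^*-D(r)}\,\mathbb E[e^{s-W_r}f(W_r)].\tag{7}$$

Given an admissible vector, choose $r\in\mathcal R$ with $b_ir_i\ge\mathbb EX_i$ for all $i$. Following Bentkus (2004), we majorize the indicator of $[y,\infty)$ by $z\mapsto(1+z-y)_+$. This function is convex and nondecreasing, so replacing each $X_i$ by the corresponding summand of $S_r$ cannot decrease its expectation. By (7),
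$$\mathbb P(S\ge y)\le e^{\varphi^*+s-y-D(r)}\,\mathbb Eg(W_r-y),\qquad g(z)=(1+z)_+e^{-z}.\tag{8}$$
We will also use the identities
$$(1-e^{-b_i})\tilde r_i=1-\frac1{m_i(r_i)},\qquad(1-e^{-b_i})(1-\tilde r_i)=\frac1{m_i(r_i)}-e^{-b_i}.\tag{9}$$

### Proof of Theorem 3.1

By (9), the $i$th term of $D+T$ is a constant plus $-\log m+\frac14(1-1/m)(1/m-e^{-b_i})$, where $m=m_i(r_i)\ge1$ is affine in $r_i$. Its second derivative in $m$ is
$$\frac1{m^2}+\frac{1+e^{-b_i}}{2m^3}-\frac3{2m^4}>0.$$
On $\mathcal R$, the function $D$ vanishes only at $p$. Also $T(p)>0$, because $s>\mu$ forces $0<p_i<1$ for some $i$. Hence $\Gamma>0$.

For the bound we use Esseen's (1968) Fourier method. The function $G$ plays the role of Kanter's (1976) Bessel bound; see also Mattner and Roos (2007).

The Fourier transform of $g$ has modulus $e/(1+u^2)$. Let $v_i=\tilde r_i(1-\tilde r_i)$. The $i$th summand of $W_r$ has a characteristic function of squared modulus $1-4v_i\sin^2(b_iu/2)$. If $\chi$ is a standard Cauchy variable, Fourier inversion therefore gives
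$$\mathbb Eg(W_r-s)\le\frac e2\,\mathbb E\exp\Big(-2\sum_iv_i\sin^2(b_i\chi/2)\Big).$$

Put $\tau_i=\tanh(b_i/2)$. Then $\tan(b_i\chi/2)$ has the law of $\tau_i\chi$ (cf. Pitman and Williams 1967). To see this, let $\theta>0$. The function $z\mapsto\exp(\mathrm i\theta\tan(b_iz/2))$ is bounded and holomorphic in the upper half-plane, so by Poisson's formula its mean at $\chi$ equals its value $e^{-\theta\tau_i}$ at $z=\mathrm i$. Consequently $\tau_i^{-2}\sin^2(b_i\chi/2)$ has the law of $\chi^2/(1+\tau_i^2\chi^2)$, which is at least $\chi^2/(1+\chi^2)$.

Let $T'=\sum_i\tau_i^2v_i$, so that $T'\ge T(r)$. If $T'>0$, Jensen's inequality with weights $\tau_i^2v_i/T'$ gives
$$\mathbb E\exp\Big(-2\sum_iv_i\sin^2(b_i\chi/2)\Big)\le\mathbb E\exp\Big(-\frac{2T'\chi^2}{1+\chi^2}\Big)=G(T')\le G(T(r)).$$
The same bound is trivial if $T'=0$. Since $I_0$ is increasing and $G$ is decreasing,
$$e^{-D(r)}G(T(r))\le G(D(r)+T(r))\le G(\Gamma).$$
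The theorem follows from (8) and (1). ∎

### Two lemmas on concentration functions

In this subsection $C$ denotes absolute constants. Suppose that $Y$ is a sum of independent variables, each confined to an interval of length $\ell$, and that $Y$ has variance $\sigma^2>0$. The third absolute central moments of the summands total at most $\ell\sigma^2$. The Berry–Esseen inequality (Shevtsova 2010) and its nonuniform version (Bikelis 1966) therefore give, for all $z$,
$$|\mathbb P(Y-\mathbb EY\le z\sigma)-\Phi(z)|\le\frac\ell\sigma\min\Big\{1,\frac C{(1+|z|)^3}\Big\}.\tag{10}$$

**Lemma A.1.** *Let $Y$ be such a sum, with $\ell\ge1$ and $\sigma\ge0$. Let $R$ be independent of $Y$, and put $h=1+\sigma$.*

*(a) We have $Q(R;h)/(8h)\le Q(R+Y)\le C\ell\,Q(R;h)/h$.*

*(b) For every interval $J$ of length $w\ge1$ and every $u\ge1$,*
$$\mathbb P(R+Y\in J,\ |Y-\mathbb EY|>u\sigma)\le C\ell u^{-2}\,Q(R+Y;w).$$

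*(c) If $Y'$ is another such sum, independent of $R$ and with standard deviation $\sigma'$, then*
$$Q(R+Y')\le C\ell\max\Big\{1,\frac{1+\sigma}{1+\sigma'}\Big\}Q(R+Y).$$

*Proof.* Chebyshev's inequality gives $Q(R+Y;5h)\ge\frac34Q(R;h)$. An interval of length $5h$ is covered by at most $6h$ unit intervals, which proves the lower bound in (a). In (b) we may take $w=1$, by dividing all variables by $w$.

Suppose that $\sigma\le1$. Then $Q(R+Y)\le Q(R)\le2Q(R;h)/h$. Conditioning on $Y$ bounds the probability in (b) by $u^{-2}Q(R)\le16u^{-2}Q(R+Y)$.

Suppose that $\sigma>1$. By (10),
$$\mathbb P(Y-\mathbb EY\in[z,z+1])\le C\ell\sigma^{-1}(1+|z|/\sigma)^{-3}.$$
For $J=[y,y+1]$, condition on $R$ and put $z=y-R-\mathbb EY$. Each event $\{j\sigma\le z<(j+1)\sigma\}$, $j\in\mathbb Z$, has probability at most $Q(R;h)$. Summing over $j$ proves the upper bound in (a). In (b), only $|j|\ge u-2$ contribute, so the probability is at most $C\ell u^{-2}Q(R;h)/h$. Now apply the lower bound in (a).

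Part (c) follows from (a), because $Q(R;h')/h'\le\max\{2,h/h'\}\,Q(R;h)/h$ for all $h'>0$. ∎

The next lemma turns closeness in Hellinger distance into a *relative* bound, however small the concentration function is.

**Lemma A.2.** *Let $Y$ and $Y'$ be sums of independent Bernoulli variables with the same weights $b_i\le\ell$, where $\ell\ge1$, and with success probabilities $q_i$ and $q_i'$. Put*
$$H^2=\sum_i\Big[\big(\sqrt{q_i}-\sqrt{q_i'}\big)^2+\big(\sqrt{1-q_i}-\sqrt{1-q_i'}\big)^2\Big].$$
*Then $Q(R+Y')\le(1+C\ell^2H)\,Q(R+Y)$ for every independent $R$.*

*Proof.* Each summand has variance at most $\ell^2/4$. We can therefore split the indices so that $Y=Y_1+Y_2$, where the variances $\sigma_1^2,\sigma_2^2$ differ by at most $\ell^2/4$. The standard deviation $\sigma$ of $Y$ then satisfies $\sigma\le\sqrt2\,\sigma_j+\ell/2$ for $j=1,2$. Split $Y'=Y_1'+Y_2'$ in the same way.

We have
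$$\Big|\sqrt{q_i(1-q_i)}-\sqrt{q_i'(1-q_i')}\Big|\le\big|\sqrt{q_i}-\sqrt{q_i'}\big|+\big|\sqrt{1-q_i}-\sqrt{1-q_i'}\big|,$$
so the standard deviations of $Y_2$ and $Y_2'$ differ by at most $\sqrt2\,\ell H$. Lemma A.1(c) now gives
$$Q(R+Y_1)+Q(R+Y_2')\le C\ell^2(1+H)\,Q(R+Y).$$

Squared Hellinger distance is subadditive on products. Hence the total variation distance between $Y_j$ and $Y_j'$ is at most $\delta=\min\{1,H\}$. Replacing first $Y_1'$ by $Y_1$, and then $Y_2'$ by $Y_2$, we obtain for every unit interval $J$
$$\mathbb P(R+Y'\in J)\le\mathbb P(R+Y\in J)+\delta\,Q(R+Y_2')+\delta\,Q(R+Y_1).$$
Finally, $\delta(1+H)\le2H$. ∎

### The structure of the optimizer

Assume (6). From here on, the constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $K$.

Call $i$ *active* if $0<p_i<1$. In that case $m_i(p_i)=(e^{b_i}-1)/(\lambda b_i)$, so
$$\frac{q_i}{p_i}\ge\lambda,\qquad\frac{1-q_i}{1-p_i}=\frac{\lambda b_i}{e^{b_i}-1}\le\lambda e^{-b_i/2},\qquad q_i-p_i=\lambda b_ip_i(1-p_i).\tag{11}$$
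The last identity also holds for inactive $i$.

The function $\omega$ takes values in $(0,1/2)$ and is bounded away from zero on bounded sets. If $\lambda\ge1$, then every $p_i\le1/2$, and (11) gives $s\ge\lambda\mu$. If $\lambda\le1$, then every $p_i\ge\omega(b_i)$, and (11) gives $B-s\le\lambda(B-\mu)$. Therefore
$$1/K\le\lambda\le K.\tag{12}$$

Let $L=4K^2$. Call $i$ *short* if $b_i\le L$, and *long* otherwise. By (3), (11) and (12), every long index is active and satisfies
$$\frac1{2K}\le b_ip_i\le K,\qquad p_i\le\frac1{4K},\qquad1-q_i\le Ke^{-b_i/2}\le\frac1{4K}.\tag{13}$$

Put $\ell_j=2^jL$. Block $0$ consists of the short indices. For $j\ge1$, block $j$ consists of the indices with $\ell_{j-1}<b_i\le\ell_j$. Let $Y_j$ be the part of $W$ from block $j$, and let $\sigma_j^2$ be its variance. Let $\nu$ be the number of long indices, and define
$$N=\sigma_0^2+\nu,\qquad Z=\sum_{\rm short}b_ip_i(1-p_i).$$

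Shifting the log-odds of a probability $r$ by at most $a$ changes $r(1-r)$ by a factor of at most $e^a$. In particular, $\tilde r_i(1-\tilde r_i)\asymp r_i(1-r_i)$ for short $i$. We claim that
$$\sum_{j\ge1}\ell_j\sigma_j\lesssim\sqrt\nu,\qquad Z\gtrsim N.\tag{14}$$
The first bound holds because $\sigma_j^2\le\nu K\ell_j^2e^{-\ell_j/4}$. For the second, clearly $\sigma_0^2\lesssim Z$. If $\lambda\ge1$, then (6) and (13) give
$$0\ge s-K\mu\ge\frac12\sum_{\rm long}b_i-K\sum_{\rm short}b_ip_i,$$
and $p_i\le1/2$ implies $\nu\lesssim Z$. If $\lambda\le1$, then
$$0\ge(B-\mu)-K(B-s)\ge\frac12\sum_{\rm long}b_i-K\sum_{\rm short}b_i(1-p_i),$$
and $p_i\gtrsim1$ for short $i$ again implies $\nu\lesssim Z$.

For $r\in[0,1]^n$, put
$$\rho_i=m_i(r_i)/m_i(p_i),\qquad D_i(r_i)=\lambda b_i(r_i-p_i)-\log\rho_i.$$
The optimality conditions behind (3) state that $\lambda b_i(r_i-p_i)\ge\rho_i-1$, with equality for active $i$. Hence
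$$D_i(r_i)\ge\rho_i-1-\log\rho_i\ge0,\qquad D(r)=\sum_iD_i(r_i)+\lambda\Big(\mu-\sum_ib_ir_i\Big),\tag{15}$$
where the first inequality is an equality for active $i$.

The next lemma says that variance cannot be removed from the short block without a loss in the exponent.

**Lemma A.3.** *Let $r\in\mathcal R$, and let $\sigma_0(r)^2$ be the variance of the short part of $W_r$. Then $\sigma_0^2\lesssim\sigma_0(r)^2+D(r)$.*

*Proof.* Put $A(r)=\sum_{\rm short}(\log m_i(r_i)-b_ir_i)$. Taylor's formula for the cumulant generating function gives $A(r)\asymp\sigma_0(r)^2$.

The inequalities $D_i(0)\ge0$ and $D_i(1)\ge0$ show that $\log m_i(p_i)-b_ip_i$ is at least both $(\lambda-1)b_ip_i$ and $(1-\lambda)b_i(1-p_i)$. With (14), this yields
$$A(p)\ge|\lambda-1|Z\gtrsim|\lambda-1|\nu.$$

Since $\sum_ib_i(r_i-p_i)=0$ and all long indices are active,
$$A(p)-A(r)=\sum_{\rm short}D_i(r_i)+\frac{\lambda-1}\lambda\sum_{\rm long}(\rho_i-1).$$
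For each $\varepsilon>0$ there is $C_\varepsilon$ such that $|\rho-1|\le\varepsilon+C_\varepsilon(\rho-1-\log\rho)$ for all $\rho>0$. Therefore
$$A(p)-A(r)\le(1+KC_\varepsilon)D(r)+K\varepsilon|\lambda-1|\nu.$$
Choose $\varepsilon$, depending only on $K$, so that the last term is at most $A(p)/2$. ∎

### Proof of Theorem 3.2: the upper bound

Let $r\in\mathcal R$. We will prove that
$$Q(W_r)\lesssim e^{D(r)}\kappa.\tag{16}$$
The suprema of $g$ over the intervals $[j,j+1]$ are summable, so $\mathbb Eg(W_r-y)\lesssim Q(W_r)$. Hence (16) and (8) give the upper bound for every $y$.

Let $i$ be long. By (9), (13) and the identity $1-q_i=(1-p_i)/m_i(p_i)$,
$$d_i:=|\tilde r_i-q_i|=\frac{(1-q_i)\,|1-1/\rho_i|}{(1-p_i)(1-e^{-b_i})}\le3(1-q_i)\,|1-1/\rho_i|.\tag{17}$$
The contribution $H_i^2$ of index $i$ to the quantity $H^2$ of Lemma A.2 is at most $\min\{2d_i,\ 2d_i^2/(1-q_i)\}$. Moreover,
$$\min\{|1-1/\rho|,\ |1-1/\rho|^2\}\le C\,(e^{\rho-1}/\rho-1)\qquad(\rho>0).$$
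Indeed, the ratio of the minimum to $e^{\rho-1}/\rho-1$ is continuous away from $1$ and has finite limits at $0$, $1$ and $\infty$. Thus (15) gives $H_i^2\lesssim(1-q_i)(e^{D_i(r_i)}-1)$.

Let $\Delta_j$ be the sum of $D_i(r_i)$ over block $j\ge1$. The function $z\mapsto e^z-1$ is superadditive on $[0,\infty)$, so this block has $H^2\lesssim e^{-\ell_j/4}e^{\Delta_j}$. By Lemma A.2, replacing block $j$ of $W_r$ by $Y_j$ costs a factor of at most
$$e^{\Delta_j/2}\big(1+O(\ell_j^2e^{-\ell_j/8})\big)$$
in the concentration function. The product of these factors over $j\ge1$ is $O(e^{D(r)/2})$.

By Lemmas A.1(c) and A.3, replacing the short block costs a further factor $O(\sqrt{1+D(r)})=O(e^{D(r)/2})$. This proves (16). ∎

### Proof of Theorem 3.2: the lower bound

For $a\in\mathbb R^n$, let $p^a$ and $q^a$ be obtained by adding $a_i$ to the log-odds of $p_i$ and $q_i$. Inactive coordinates stay fixed, and $q^a$ is the tilt of $p^a$. Put $w_i=b_i/\ell_j\le1$ for $i$ in block $j$. For $\max_i|a_i|\le2$, we have
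$$\sum_ib_iw_i\,p_i^a(1-p_i^a)\asymp N,\qquad D_i(p_i^a)\lesssim a_i^2b_i^2p_i^2(1-p_i)^2.\tag{18}$$
The first estimate follows from (13). The second follows from (15), because for active $i$ we have $\rho_i\ge e^{-2}$ and $\rho_i-1=\lambda b_i(p_i^a-p_i)$. Since $b_ip_i\lesssim1$ for all $i$, we also have $\sum_iw_i^2b_i^2p_i^2(1-p_i)^2\lesssim N$.

We distinguish three cases, using constants $N_0\le1\le N_1$ that depend only on $K$.

**Case 1: $N\ge N_1$.** We find a likely window for the long variables, move the short variables so that this window is carried to $s$, and then restore the mean. No implied constant in this case depends on $N_1$.

*Finding the window.* Let $Y_+=\sum_{j\ge1}Y_j$ and $h=1+\sigma_0$. Choose $J=[y,y+h]$ with $\mathbb P(Y_+\in J)=Q(Y_+;h)$. By Lemma A.1(a), this probability is $\gtrsim h\kappa$. Apply Lemma A.1(b) to each block $j\ge1$, with $u=C_0\ell_j$ and $C_0$ a large absolute constant. Since $\sum_j1/\ell_j\le1$, the event
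$$\mathcal E=\{Y_+\in J,\ \ |Y_j-\mathbb EY_j|\le C_0\ell_j\sigma_j\text{ for all }j\ge1\}$$
has probability at least $\frac12Q(Y_+;h)\gtrsim h\kappa$. In particular it is nonempty, so (14) gives $|y-\mathbb EY_+|\lesssim\sqrt N$.

*Moving the window.* For $|\theta|\le1$, let $\mathbb P_\theta$ be the law of $(\xi_i)$ after adding $\theta$ to the log-odds of each short $q_i$. Let $C_1=2L/\Phi'(16)$. We claim that
$$\mathbb P_\theta(|Y_0-\mathbb E_\theta Y_0-z|\le C_1)\gtrsim1/h\qquad\text{for }|z|\le h.\tag{19}$$
The standard deviation $\sigma$ of $Y_0$ under $\mathbb P_\theta$ lies in $[\sigma_0/2,2\sigma_0]$. If $\sigma_0\le C_1/6$, then $[z-C_1,z+C_1]$ contains $[-2\sigma,2\sigma]$, and Chebyshev's inequality applies. Otherwise this interval lies in $[-16\sigma,16\sigma]$, and (10) bounds its probability below by $(2C_1\Phi'(16)-2L)/\sigma=2L/\sigma$. This proves (19).

The derivative of $\theta\mapsto\mathbb E_\theta Y_0$ is $\asymp Z\gtrsim N$. Also $s+C_1-y-\mathbb EY_0=\mathbb EY_++C_1-y=O(\sqrt N)$. So if $N_1$ is large, there is $\theta\in[-1,1]$ with
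$$\mathbb E_\theta Y_0=s+C_1-y,\qquad|\theta|\lesssim\sqrt N/Z.$$
Let $\mathcal F=\mathcal E\cap\{s\le Y_0+Y_+\le s+2C_1\}$. Conditioning on the long variables and applying (19) with $z=y-Y_+$ gives $\mathbb P_\theta(\mathcal F)\gtrsim\kappa$.

*Restoring the mean.* Put $a_i=\theta\,\mathbf 1\{i\text{ short}\}+\eta w_i$ with $|\eta|\le1$. At $\eta=0$, the sum $\sum_ib_ip_i^a$ differs from $\mu$ by $O(|\theta|Z)=O(\sqrt N)$. By (18), its derivative in $\eta$ is $\asymp N$. So if $N_1$ is large, some $\eta=O(N^{-1/2})$ gives $r:=p^a\in\mathcal R$. By (18) and (14),
$$D(r)\lesssim\theta^2Z+\eta^2N\lesssim1.$$

The Bernoulli product law with means $q^a$ has density $e^{\eta V}/\mathbb E_\theta e^{\eta V}$ with respect to $\mathbb P_\theta$, where
$$V=\sum_iw_i(\xi_i-\mathbb E_\theta\xi_i)=\sum_{j\ge0}\frac{Y_j-\mathbb E_\theta Y_j}{\ell_j}.$$
On $\mathcal F$ we have $|Y_0-\mathbb E_\theta Y_0|\le h+C_1$, so (14) gives $|V|\lesssim\sqrt N$ there. The summands $w_i(\xi_i-\mathbb E_\theta\xi_i)$ are bounded by 1, so
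$$\log\mathbb E_\theta e^{\eta V}\le\eta^2\operatorname{Var}_\theta V\lesssim\eta^2N\lesssim1.$$
The density is therefore $\gtrsim1$ on $\mathcal F$, and $\mathbb P(s\le W_r\le s+2C_1)\gtrsim\kappa$. By (7), $\mathbb P(S_r\ge s)\gtrsim\kappa e^{\varphi^*}$.

**Case 2: $N_0\le N<N_1$.** Here $N\asymp1$. We first save some of the mean, and then spend it on raising the lower atoms.

Take $r=p^{-w}$, and define $\delta$ by $\sum_ib_ir_i=\mu-K\delta$. By (18) and (15), $\delta\asymp1$ and $D(r)\lesssim1$. By (14), both $W$ and $V=\sum_iw_i(\xi_i-q_i)$ have variance $O(1)$. Cantelli's inequality gives
$$\mathbb P(W\ge s-\delta)\ge\frac{\delta^2}{\delta^2+\operatorname{Var}W}\gtrsim1.$$
By Chebyshev's inequality, at least half of this probability remains if we also require $|W-s|\le C_2$ and $|V|\le C_2$, for a suitable $C_2=O(1)$. On the resulting event, the density $e^{-V}/\mathbb Ee^{-V}$ of the law with means $q^{-w}$ is $\gtrsim1$. Hence (7) gives $\mathbb P(S_r\ge s-\delta)\gtrsim e^{\varphi^*}$.

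Let $\beta=(B-s)/(B-s+\delta)$, and put $X_i=b_i-\beta b_i(1-\zeta_i)$ with independent $\zeta_i\sim\mathrm{Bernoulli}(r_i)$. Then $B-S=\beta(B-S_r)$, so $S\ge s$ exactly when $S_r\ge s-\delta$. By (6),
$$B-\mathbb ES=\beta(B-\mu+K\delta)\ge B-\mu.$$
The vector is therefore admissible, and $P^*(s)\gtrsim e^{\varphi^*}\ge\kappa e^{\varphi^*}$.

**Case 3: $N<N_0$.** There are no long indices. Put $x=s-\mu$ and $\tau^2=\operatorname{Var}S_p$. Then $\tau^2\lesssim N_0$, and $x=\lambda\tau^2$ by (11).

If every $b_i\le2x$, then (10) gives $\mathbb P(S_p\ge s)\ge1-\Phi(\lambda\tau)-2\lambda\tau$. This is at least $1/4$ when $N_0$ is small.

Otherwise, say that $b_1>2x$, and put $d=\min\{s,b_1\}$. Let $X_1$ equal $d$ with probability $1-x/d$, and $0$ otherwise. Let the other variables be constants with total $s-d$, which lies in $[0,B-b_1]$. Then $\mathbb ES=\mu$ and $\mathbb P(S\ge s)=1-x/d\ge\min\{1/2,1/K\}$.

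In both situations $P^*(s)\gtrsim1\ge\kappa e^{\varphi^*}$. ∎

### Proof of Corollary 3.3

We first show that $T(p)\lesssim D(r)+T(r)$ for every $r\in\mathcal R$. For the short terms, this is Lemma A.3. Let $i$ be long. If $|1-1/\rho_i|\le1/6$, then (17) gives $\tilde r_i(1-\tilde r_i)\ge q_i(1-q_i)/4$. Otherwise $D_i(r_i)\gtrsim1$. Summing over $i$ proves the claim. Thus $\Gamma\gtrsim T(p)$, and
$$U\lesssim e^{\varphi^*}/\sqrt{1+T(p)}.$$

For $\ell\ge L$, we have $b_i\le2\ell(1-e^{-b_i})$ whenever $b_i\le\ell$. With (13), this gives
$$\operatorname{Var}W\le16\ell^2T(p)+\sum_{i:\,b_i>\ell}Kb_i^2e^{-b_i/2}.$$
The last sum is $O(1)$ if $\ell=\max\{L,\max_ib_i\}$ or $\ell=L+4\log(1+\nu)$. For either choice, Lemma A.1(a) with $R=0$ gives $1/\kappa\lesssim\ell\sqrt{1+T(p)}$. Hence $U\lesssim\ell\kappa e^{\varphi^*}\lesssim\ell P^*(s)$.

Finally, $\nu\le2|\varphi^*|$. Indeed, a long index has $q_i-p_i\ge1/2$, so $\mathrm{kl}(q_i,p_i)\ge1/2$ by Pinsker's inequality. ∎

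### Proof of Corollary 3.4

The sum $\sum_ib_i(q_i-p_i)$ is continuous in $t$. It tends to $0$ as $t\to0$ and to $B$ as $t\to\infty$, so a suitable $t$ exists. Rescale so that $t=1$.

Append $k$ intervals of length $k^{-2/3}$. For the enlarged list, define $\mu_k$ and $s_k$ by (3) and (4) with $t=\lambda=1$. Let $B_k$, $\varphi_k^*$, $\kappa_k$ and $P_k^*$ be the corresponding quantities. Any sum of independent variables in the appended intervals has variance at most $k^{-1/3}/4$. As $k\to\infty$,
$$s_k-\mu_k\to x,\qquad\varphi_k^*\to\bar\varphi,\qquad\mu_k\sim B_k-s_k\sim\tfrac12k^{1/3}.$$
For large $k$, condition (6) therefore holds with $K=2$. Chebyshev's inequality also gives $\kappa/4\le\kappa_k\le\kappa$.

Given any independent $X_i\in[0,b_i]$, and $k$ large, we can place constants in the appended intervals to bring the total mean to $\mu_k$. The last assertion of Theorem 3.2 then gives, with an absolute constant $C$,
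$$\mathbb P(S-\mathbb ES\ge x)\le P_k^*(\mu_k+x)\le C\kappa\,e^{\varphi_k^*+s_k-\mu_k-x}.$$
Letting $k\to\infty$ proves the upper bound.

For the lower bound, fix $\delta>0$. Applying Chebyshev's inequality to the appended variables gives
$$P_k^*(s_k)\le\overline P(s_k-\mu_k-\delta)+\frac{k^{-1/3}}{4\delta^2}.$$
Since $s_k-\mu_k\ge x$, Theorem 3.2 yields $\overline P(x-\delta)\ge c\,\kappa e^{\bar\varphi}$ for an absolute $c>0$. Now let $\delta\to0$, and choose nearly extremal product laws on $\prod_i[0,b_i]$. A subsequence converges weakly to a product law, and the means converge as well. By the portmanteau theorem, the limit satisfies $\mathbb P(S-\mathbb ES\ge x)\ge c\,\kappa e^{\bar\varphi}$. ∎

## References

Bentkus, V. (2004), 'On Hoeffding's inequalities', *Annals of Probability* 32, 1650–1673.

Bikelis, A. (1966), 'Estimates of the remainder term in the central limit theorem', *Litovskii Matematicheskii Sbornik* 6(3), 323–346.

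Esseen, C.-G. (1968), 'On the concentration function of a sum of independent random variables', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 9, 290–308.

Fan, X., Grama, I. and Liu, Q. (2012), 'Sharp large deviation probabilities for sums of independent bounded random variables', arXiv:1206.2501.

Hoeffding, W. (1963), 'Probability inequalities for sums of bounded random variables', *Journal of the American Statistical Association* 58, 13–30.

Isaev, M. and McKay, B. D. (2016), 'On a bound of Hoeffding in the complex case', arXiv:1603.00613.

Kanter, M. (1976), 'Probability inequalities for convex sets and multidimensional concentration functions', *Journal of Multivariate Analysis* 6, 222–236.

Ling, Z. (2026), 'On Samuels' conjecture', arXiv:2608.18392.

Loper, J. and Regier, J. (2025), 'A new tail bound for the sum of bounded independent random variables', arXiv:2503.17594.

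Mattner, L. and Roos, B. (2007), 'A shorter proof of Kanter's Bessel function concentration bound', *Probability Theory and Related Fields* 139, 191–205.

Moucer, C., Taylor, A. and Bach, F. (2024), 'Constructive approaches to concentration inequalities with independent random variables', arXiv:2408.16480.

Owhadi, H., Scovel, C., Sullivan, T. J., McKerns, M. and Ortiz, M. (2013), 'Optimal uncertainty quantification', *SIAM Review* 55, 271–345.

Pinelis, I. (2006), 'On normal domination of (super)martingales', *Electronic Journal of Probability* 11, 1049–1070.

Pitman, E. J. G. and Williams, E. J. (1967), 'Cauchy-distributed functions of Cauchy variates', *Annals of Mathematical Statistics* 38, 916–918.

Shevtsova, I. G. (2010), 'An improvement of convergence rate estimates in the Lyapunov theorem', *Doklady Mathematics* 82, 862–864.

Talagrand, M. (1995), 'The missing factor in Hoeffding's inequalities', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 31, 689–702.
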